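# Why Lemma Libraries Can Be Learned: Near-Optimal Proof Shortening for Agentic Theorem Provers

Claude

*Autonomous unpublished manuscript*

## Abstract

Agentic theorem provers shorten their proofs by storing lemmas, but the lemmas are chosen heuristically, and choosing the best ones is NP-hard. We show that a nearly optimal library can be learned efficiently. Here a lemma is a sequence of proof steps that is checked once and then used as a single action. Suppose that some library of $K$ lemmas rewrites all but an $\eta$ fraction of a workload's proofs in at most $B$ steps. For any fixed $\gamma>0$, our learner uses $\widetilde O(K/\varepsilon)$ examples and returns $\widetilde O(KE)$ lemmas that rewrite all but a $\max\{(1+\gamma)\eta,\varepsilon\}$ fraction of new proofs in at most $(1+\gamma)B$ steps. The parameter $E$ bounds the number of consecutive repetitions of a block of steps. It can be replaced by $kE^{1/k}$ at the cost of a factor $k$ in length. The workload is arbitrary, and the sample size is optimal up to logarithms. Training proofs may use private lemmas and be exponentially long when unfolded: the running time is polynomial in their written size and the other parameters. The same learner has a mistake bound on adversarial streams.

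## 1. Introduction

Recent theorem provers keep libraries of lemmas extracted from earlier proofs (Wang et al., 2024; Zhang et al., 2026; Ota et al., 2026). Sonoda, Akiyama and Uezato (2026a) give a statistical reason to expect this to help. They bound a learned prover's loss by its value-estimation error times its average truncated proof length, so mechanisms that shorten proofs improve the guarantee. Their analysis takes the action set as given and leaves lemma synthesis to future work. The missing question is this: *if a workload has a good library, can a prover find one?*

Existence is not enough. Training proofs do not mark where the useful lemmas begin and end. Their authors may have used no lemmas, or private lemmas whose boundaries cut across the useful ones. Storing every fragment of every proof produces an enormous action set. Storing long recurring fragments is also problematic, because they overlap, whereas consecutive lemmas must meet exactly. Choosing an optimal set of fragments is the optimal tokenization problem, which is NP-hard and has no approximation scheme unless P = NP (Whittington et al., 2025; Kastreva et al., 2025).

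We show that a moderately larger library removes these obstacles. The learner first finds fragments that *cover* proofs, with overlaps allowed. Every proof that it covers badly suggests a multiplicative update, and these updates can be charged to the unknown optimal lemmas. It then replaces each fragment by a few trimmed versions, chosen so that any two overlapping fragments can be made to meet.

**Contributions.**

- We give an efficient learner that competes with the best $K$-lemma library for an arbitrary distribution of proofs. It loses only a factor $1+\gamma$ in proof length and in unsolved mass, up to a statistical term of order $K\log M/n$. Here $M$ is the unfolded proof length and $n$ is the sample size.
- We implement the learner without unfolding its input, so it can discover exponentially long lemmas that no training proof states.
- We prove a version without independence. If a perfect library exists, an agent needs only $O(K\log M/\gamma)$ demonstrations on any stream of theorems.
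- We show that a statistical term of order $K/n$ is necessary.

## 2. Lemma Libraries in the Reachability MDP

**Proofs as words.** We use the model of Sonoda et al. (2026a), with states $\mathcal X$, a finite action set $\mathcal A$, a deterministic verifier $F:\mathcal X\times\mathcal A\to\mathcal X$, and a solved set $\mathsf G$. Extend $F$ to words by composition. A proof of $x$ is a word $s$ with $F(x,s)\in\mathsf G$. We write $s[I]$ for the factor of $s$ on an interval $I$ of positions.

**Lemmas.** A *lemma* is a word $w$, added to the MDP as the one-call action $x\mapsto F(x,w)$. When actions are schematic inference rules, composing them by unification gives a derived rule, and one word serves all its substitution instances. A *library* $D$ is a finite set of lemmas. The length of $s$ relative to $D$ is

$$
\ell_D(s):=\min\{r:\ s=w_1\cdots w_r,\ w_i\in D\cup\mathcal A\}.
$$

This notion also accounts for lemmas with several premises.

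**Proposition 2.1 (Tree-shaped lemmas).** *Fix $K$ derived rules, each with at most $r$ premises and using each premise once. There is a library $D$ of at most $(r+1)K$ words with the following property. If a proof tree consists of $L$ applications of derived or primitive rules, then the depth-first action sequence $s$ of its expansion satisfies $\ell_D(s)\le 2L-1$.*

**The benchmark.** Draw a theorem $X\sim q_0$, and let $S$ be a proof of it supplied by an arbitrary teacher. Define the unsolved mass at budget $B$, and its optimum, by

$$
u(D,B):=\mathbb P(\ell_D(S)>B),
\qquad
u_K^*(B):=\min_{|D|\le K}u(D,B).
$$

In the MDP enlarged by $D$, the optimal statistical provability satisfies

$$
\mathrm{SP}_B^*(q_0;D)\ge 1-u(D,B),
$$

with equality when each theorem has a unique proof. The benchmark ranges over all libraries, whether or not the teacher knows them.

**Written and unfolded proofs.** A proof with private lemmas is a *straight-line program*: a list of definitions, each an action or a concatenation of earlier definitions. Its written size is the total length of the list. The word it denotes can be exponentially longer.

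## 3. Learning a Library

**Assumption 3.1 (Size parameters).** Every proof is a nonempty word of length at most $M\ge2$, given explicitly or by a straight-line program. No proof has a factor $z^{E+1}$ with $z$ nonempty.

The second condition only names a parameter, since it always holds with $E=M$.

Fix positive integers $K,B,k,n$, and let $\gamma\in(0,1]$ and $\delta\in(0,1)$. Set

$$
R:=\lfloor(1+\gamma)B\rfloor,\qquad
\lambda:=\left\lceil\ln\frac{4nM^2}{\delta}\right\rceil,
$$

$$
Q:=\left\lceil\frac{8K(1+\log_2M)+16\ln(4/\delta)}{\gamma}\right\rceil,
\qquad
T:=\left\lceil\frac{8Q}{\gamma}\right\rceil.
$$

**Covers.** For a set $W$ of words, a *$W$-cover* of $s$ is a collection of intervals whose union is all of $s$ and whose words lie in $W\cup\mathcal A$. Its intervals may overlap, so a cover is not yet a proof. The next proposition converts covers into proofs. Write

$$
\Gamma(N):=2k\lceil E^{1/k}\rceil(1+\log_2M)^2(3+\ln N)^2.
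$$

**Proposition 3.1 (Trimming).** *Let $W$ consist of at most $N$ words satisfying Assumption 3.1. From $W$ alone one can construct a library $\mathrm{Trim}(W)$ of at most $N\,\Gamma(N)$ factors of these words, such that every word $s$ with a $W$-cover of size $r$ satisfies*

$$
\ell_{\mathrm{Trim}(W)}(s)\le kr.
$$

**The learner.** The learner maintains a word set $W$ and a collection of weighted *candidates*, both initially empty. Each candidate carries a word, and several may carry the same word. For a set $\Phi$ of words, let $y(\Phi)$ be the total weight of the candidates whose words lie in $\Phi$. For an interval $\sigma$ of $s$, put

$$
\Phi(s,\sigma):=\{s[I]:I\text{ is an interval of }s\text{ containing }\sigma\}.
$$

On receiving a proof $s$, the learner proceeds as follows.

1. If $s$ has a $W$-cover of size at most $R$, do nothing. Otherwise record a *miss*.
2. Put $j_1=1$. Let $j_{i+1}$ be the least $j>j_i$ with $y(\Phi(s,[j_i,j]))<1$. If this sequence ends before $j_{R+1}$, do nothing further.
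3. Choose $i$ uniformly from $\{1,\dots,R\}$, and set $\sigma=[j_i,j_{i+1}]$. Double the weight of every candidate whose word lies in $\Phi(s,\sigma)$. Then, for every interval $I\supseteq\sigma$, create a candidate with word $s[I]$ and weight $M^{-2}$.
4. Let $\Delta_c$ be the weight gained by candidate $c$ in step 3. Make $2\lambda$ independent draws, each selecting $c$ with probability $\Delta_c/2$ and selecting nothing with the remaining probability. Add the selected words to $W$.

Steps 3 and 4 form an *update*. Doubling adds weight less than one and creation adds weight at most one, so step 4 is well defined. The current library is $\mathrm{Trim}(W)$.

**Theorem 3.1 (Near-optimal libraries are efficiently learnable).** *Under Assumption 3.1, run the learner on $n$ independent copies of $S$, stopping early if it reaches $T$ misses. Its final library $\widehat D$ satisfies*

$$
|\widehat D|\le 2\lambda T\,\Gamma(2\lambda T)
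=\widetilde O\!\left(K\,kE^{1/k}/\gamma^2\right).
$$

*With probability at least $1-\delta$,*

$$
u(\widehat D,kR)\le
\max\Big\{
\underbrace{(1+\gamma)\,u_K^*(B)}_{\text{best library}},\
\underbrace{2T/n}_{\text{estimation}}
\Big\},
\tag{1}
$$

*where $T=O((K\log M+\log(1/\delta))/\gamma^2)$. The expected running time is polynomial in the written size of the sample and in $K,B,E,k,1/\gamma,\log M$ and $\log(1/\delta)$.*

The notation $\widetilde O$ hides powers of $\log(KMn/(\gamma\delta))$. The principal case is $k=1$, where the length guarantee is $(1+\gamma)B$. Taking also $\gamma<1/B$ gives length $B$ exactly.

**Average-length reading.** A single learned library can follow the whole optimal unsolved-mass curve, although the best library may change with the budget.

**Corollary 3.1 (Average truncated proof length).** *Fix a positive integer $B_0$. Run the learner for the budgets $\lfloor(1+\gamma)^j\rfloor$, $j\ge0$, up to the first that is at least $B_0$, dividing $\delta$ equally among the runs. Let $\widehat D$ be the union of their libraries, and let $\varepsilon$ be their common value of $2T/n$. With probability at least $1-\delta$,*

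$$
\mathbb E[\ell_{\widehat D}(S)\wedge B_0]
\le k(1+\gamma)^3\min_{|D|\le K}\mathbb E[\ell_D(S)\wedge B_0]+\varepsilon B_0.
$$

**Proof ingredients.** A proof with $B$ optimal pieces has only $B-1$ boundaries. Hence at least a $\gamma/2$ fraction of the intervals available in step 3 lie inside an optimal lemma. Choosing such an interval raises that lemma's weight, which can happen only $O(\log M)$ times. Step 4 ensures that sets of large weight contain a selected word. For trimming, we rank certain short words at random and cut each overlap at its lowest-ranked one. As an overlap grows, its minimum changes rarely, so each fragment needs few cuts. Appendix A gives the details.

## 4. What the Theorem Says About Library-Building Agents

**Few demonstrations suffice, in any order.** Theorems in a formalization project are rarely independent. Independence is used only to pass from the following bound to (1).

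**Theorem 4.1 (Arbitrary streams).** *Fix proofs $s_1,\dots,s_n$ satisfying Assumption 3.1 and a library $D$ with $|D|\le K$. Run the learner without early stopping. With probability at least $1-\delta/2$, for every $t\le n$, the number $m_t$ of misses through round $t$ satisfies*

$$
m_t\le\#\{i\le t:\ell_D(s_i)>B\}+Q.
$$

*Always $|W|\le2\lambda m_t$. Both statements remain true if some proofs are withheld by a rule that depends on the past, with misses counted among the proofs shown.*

Consider an agent that searches exhaustively to depth $kR$ in its current library and consults the teacher only when the search fails. By Proposition 3.1, every consultation is a miss. If some $K$-lemma library makes all the teacher's proofs $B$ steps long or shorter, then with high probability the agent consults the teacher at most $Q$ times and proves every other theorem itself.

**The search exponent is nearly preserved.** An agent given the optimal library faces a search tree with about $K^B$ nodes. For $k=1$, exhaustive search in the learned library takes at most $2(|\mathcal A|+|\widehat D|)^R$ verifier calls, and its failure probability obeys (1). If $|\mathcal A|\le K$ and each of $E$, $\log M$, $\log(n/\delta)$ and $1/\gamma$ is $K^{o(1)}$, this cost is

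$$
K^{(1+\gamma+o(1))B}.
$$

By comparison, storing all fragments can give a branching factor of order $M^2$ or more.

**Value learning gets a shorter horizon.** The pipeline of Sonoda et al. (2026a) can be run in the enlarged MDP with horizon $kR$. Inequality (1) bounds the optimal prover's failure probability there, and their length multiplier is at most $kR$. Their assumptions on value estimation must then hold for the enlarged action set.

**Tokenization.** Apply Corollary 3.1 to the uniform distribution on an explicit corpus, with $B_0=M$ and $n\ge2TM/\gamma$. This gives, in randomized polynomial time, a vocabulary of size $\widetilde O(KE/\gamma^3)$ whose total token count is within $1+O(\gamma)$ of the optimum for size $K$.

## 5. Easy and Hard Workloads

**Easier workloads.** When $E$ is bounded, the overhead in library size is polylogarithmic. Bounded repetition is compatible with exponential compression. For example, the Thue–Morse word of length $2^d$ has written size $O(d)$ and satisfies Assumption 3.1 with $E=2$.

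**Harder workloads.** Long runs of one block create many possible meeting points between lemmas. For $E\ge2$, choosing $k=\lceil\log_2E\rceil$ keeps the size overhead polylogarithmic and multiplies length by $k$. If the proof language counts "repeat this lemma $t$ times" as one action, the construction in Appendix A.2 loses only a factor two in length, with no dependence on $E$ in size.

**Rare lemmas.** Neither extra computation nor a much larger library removes the estimation term.

**Proposition 5.1 (Sample-size lower bound).** *Let $n\ge K\ge2$ and $(B'+1)\log_2(K'+2)\le M-1$. For every learner that maps $n$ proofs to a library $\widehat D$ of size at most $K'$, there is a distribution on $\{0,1\}^M$ such that*

$$
u_K^*(1)=0
\qquad\text{and}\qquad
\mathbb E\,u(\widehat D,B')\ge\frac{K-1}{8n}.
$$

## 6. Related Work

**Library learning and decomposition.** Macro-operators go back to Fikes et al. (1972). Tadepalli and Natarajan (1996) prove PAC guarantees for macro tables in serially decomposable domains. DreamCoder (Ellis et al., 2021) and Stitch (Bowers et al., 2023) choose program abstractions by compression, and Wernhard (2026) applies compression to proof terms. These systems allow richer abstractions than words, without a guarantee against the best library. Sonoda et al. (2026b) separate flat from hierarchical provers. Our question is how to obtain the lemmas when they are not supplied.

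**Compression and tokenization.** The smallest grammar of a text can be approximated within a logarithmic factor (Rytter, 2003; Charikar et al., 2005). That objective adds dictionary size to text length and concerns only the given text. Byte-pair encoding approximates the number of symbols *saved* by an optimal merge sequence within a constant factor (Kozma and Voderholzer, 2024). This does not control the length that remains when most symbols can be saved.

**Shortcuts in graphs.** The closest algorithmic result is due to Gupta, Kosowski and Viennot (2019). They approximate exact $h$-hopsets, for fixed $h$, within polylogarithmic factors in explicit graphs with unique shortest paths. Our trimming step follows their idea of joining overlapping shortcuts at randomly ranked vertices. Positions in words have no shared identities, so we rank factors at several scales and must handle repeated occurrences. Ranking factors is the idea behind winnowing and minimizers (Schleimer et al., 2003; Roberts et al., 2004).

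**Multiplicative updates.** The weight argument adapts Winnow (Littlestone, 1988). Sampling from weight increments follows online set cover (Alon et al., 2009). The additional step here is to extract from a badly covered proof a constraint that the optimal library satisfies with probability at least $\gamma/2$.

**Positioning.** To our knowledge, no earlier efficient algorithm approaches the optimal length within $1+\gamma$ using a polylogarithmically larger library, even for explicit words with bounded repetition. Theorem 3.1 does so on unseen proofs and from compressed input.

## 7. Conclusion

Whenever a small library of step sequences shortens a workload's proofs, a nearly as effective library can be learned efficiently, from a number of examples nearly linear in its size. The examples need not display the right lemmas. Proof shortening, which statistical provability identifies as valuable, can therefore itself be learned with a guarantee.

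**Limitations.** The benchmark rewrites the teacher's proofs. Some such restriction is necessary, since a black-box verifier could accept one secret word as a proof of every theorem. We do not identify proofs up to reordering, or recover lemmas whose premises were duplicated by cut elimination. We count lemmas and verifier calls, and do not bound the size of lemma statements.

**Future work.** We do not know whether the dependence on $E$ is computationally necessary. It would also be useful to learn the library jointly with a state-dependent policy for selecting its lemmas.

## Appendix A. Technical Details

### A.1 Proof of the tree-lemma proposition

*Proof of Proposition 2.1.* Traverse the expansion of a derived rule in depth-first order. Its $j$ premises divide its actions into $j+1$ possibly empty words, which depend only on the rule. Put the nonempty ones in $D$. In a proof tree, an application with $j$ premises contributes at most $j+1$ pieces. The premise counts sum to $L-1$, so there are at most $2L-1$ pieces. ∎

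### A.2 From covers to proofs

**Lemma A.1 (Nearby occurrences).** *Let $s$ have no factor $z^{E+1}$ with $z$ nonempty, and let $|v|=h$. The occurrences of $v$ in $s$ that start within a given set of $h$ consecutive positions form an arithmetic progression with at most $E$ terms. The factors between consecutive starting positions are all equal.*

*Proof.* Suppose three consecutive occurrences have gaps $p$ and $q$. Both are periods of $v$, and $p+q<h$. The theorem of Fine and Wilf (1965) implies that a word of length at least $p+q$ with periods $p$ and $q$ has period $g=\gcd(p,q)$.

The union of the first two occurrences has period $p$ and begins with $v$. Since $g$ divides $p$ and $p<h$, this union has period $g$. Thus $v$ also occurs $g$ positions after the first occurrence, which forces $p=g$. Similarly $q=g$.

If there are $t\ge2$ occurrences with gap $p$, let $z$ be the prefix of $v$ of length $p$. Each occurrence begins with $z$, so $s$ contains $z^t$ and $t\le E$. ∎

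*Proof of Proposition 3.1.* Here positions are offsets between letters, and $w[a:c]$ is the factor between offsets $a$ and $c$.

**Cuts.** For each power of two $h\le M$, call the length-$h$ prefixes of words in $W$ the *$h$-landmarks*. There are at most $N$ of them. Rank them in uniformly random order.

If $h\le|P|<2h$ and $P$ contains an $h$-landmark, let $v(P)$ be the lowest-ranked one that it contains. For $w\in W$, define the following.

- The *left cuts* of $w$ are $0$ and, for each prefix $P$ of $w$ with $v(P)$ defined, the start of the first occurrence of $v(P)$ in $w$.
- The *right progressions* of $w$ are $\{|w|\}$ and, for each suffix $P$ of $w$ with $v(P)$ defined, the set of starts of occurrences of $v(P)$ within the last $2|v(P)|-1$ letters of $w$. If $w$ is shorter than this, use all of $w$.

By Lemma A.1, each right progression is an arithmetic progression with at most $E$ terms.

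**Counting cuts.** Fix $w$ and $h$, and let a prefix grow from length $h$ to length $2h-1$. List the distinct landmarks in order of first appearance. Every value of $v(P)$ is a record minimum in this list. Record indicators in a random permutation are independent, with means $1,1/2,1/3,\dots$. The number of records therefore has $L^2$ norm at most

$$
\sqrt{H_N^2+H_N}\le\tfrac32+\ln N,
\qquad H_N:=\sum_{i=1}^N\frac1i.
$$

The same holds for suffixes.

Let $X_w$ count the left cuts of $w$, and let $Y_w$ count its right progressions. Summing over $h$ with Minkowski's inequality shows that both have $L^2$ norm at most

$$
G:=(1+\log_2M)(3+\ln N).
$$

By Cauchy–Schwarz, $\mathbb E\sum_wX_wY_w\le NG^2$. Redraw the rankings until $\sum_wX_wY_w\le2NG^2$. By Markov's inequality, each attempt succeeds with probability at least $1/2$.

**The library.** Put $b=\lceil E^{1/k}\rceil$. Consider a word $w\in W$, a left cut $a$, and a right progression with a term at least $a$. Let $c$ be its first such term. Let $z$ be the factor between consecutive terms, or the empty word if there is only one term. Every factor running from $a$ to a term of the progression has the form

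$$
w[a:c]\,z^t,\qquad 0\le t<E\le b^k.
\tag{2}
$$

Add to the library those of the words

$$
w[a:c]\,z^d\quad(0\le d<b),
\qquad
z^{db^i}\quad(1\le d<b,\ 1\le i<k)
$$

that are nonempty factors of $w$. Writing $t$ in base $b$ expresses (2) as a product of at most $k$ of them. When $b=1$, we have $t=0$ and at most one word is needed. Each pair of a left cut and a right progression contributes at most $kb$ words, so the library has size at most $2kbNG^2=N\Gamma(N)$.

**Correctness.** Take a $W$-cover of $s$ and delete redundant intervals. Let the remaining intervals run from $a_j$ to $b_j$ and carry words $w_j$, for $j=1,\dots,r$. After sorting, both endpoint sequences are strictly increasing, and

$$
a_{j+1}\le b_j<a_{j+2}
$$

whenever the indices exist. The first inequality expresses coverage. The second holds because interval $j+1$ is not redundant.

Let $P_j=s[a_{j+1}:b_j]$ be the overlap. If it is empty, put $c_j=b_j$. Otherwise $w_j$ and $w_{j+1}$ both have length at least two, so both lie in $W$. Since $P_j$ is a prefix of $w_{j+1}$, it begins with a landmark of the required length, and $v(P_j)$ is defined. Let $c_j$ be the offset in $s$ of the first occurrence of $v(P_j)$ within this overlap.

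In both cases $a_{j+1}\le c_j\le b_j$. Within $w_{j+1}$, the offset $c_j$ is a left cut, because $P_j$ is a prefix. Within $w_j$, it belongs to a right progression, because $P_j$ is a suffix.

Put $c_0=0$ and $c_r=|s|$. The inequalities above give $c_0<c_1<\dots<c_r$. Each piece $s[c_{j-1}:c_j]$ is therefore a single letter or a word of the form (2). Hence $s$ is a product of at most $kr$ letters and library words. ∎

### A.3 The mistake bound

*Proof of Theorem 4.1.* Each update adds at most $2\lambda$ words to $W$, which proves the size bound.

**Sets of large weight are hit.** Fix a set $\Phi$ of words. If an update increases $y(\Phi)$ by $\Delta$, then, conditionally on step 3, all its draws avoid $\Phi$ with probability

$$
(1-\Delta/2)^{2\lambda}\le e^{-\lambda\Delta}.
$$

Hence $\mathbf 1[W\cap\Phi=\varnothing]\,e^{\lambda y(\Phi)}$ is a nonnegative supermartingale starting at one. By the maximal inequality, the probability that at some time $y(\Phi)\ge1$ and $W\cap\Phi=\varnothing$ is at most $e^{-\lambda}$.

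The fixed stream defines at most $nM^2$ sets $\Phi(s_t,\sigma)$. Thus, with probability at least $1-\delta/4$, all of them satisfy the following at the start of every round:

$$
y(\Phi(s_t,\sigma))\ge1
\quad\Longrightarrow\quad
W\cap\Phi(s_t,\sigma)\ne\varnothing.
\tag{3}
$$

**Every miss causes an update.** Assume (3), and suppose that step 2 ends at $j_r$ with $r\le R$. The intervals

$$
[j_1,j_2-1],\ \dots,\ [j_{r-1},j_r-1],\ [j_r,|s|]
$$

partition $s$. By construction, each such interval $\sigma$ is a single position or satisfies $y(\Phi(s,\sigma))\ge1$. By (3), each lies inside an occurrence of a word in $W\cup\mathcal A$. This gives a $W$-cover of size at most $R$, contradicting the miss.

**Useful updates are few.** Call an update *useful* if its set $\Phi(s,\sigma)$ meets $D$. Fix $w\in D$. The first update whose set contains $w$ creates a candidate with word $w$ and weight $M^{-2}$. Every later such update doubles that candidate. Before each doubling, its weight is at most $y(\Phi(s,\sigma))<1$. So $w$ belongs to the sets of at most $1+\lceil2\log_2M\rceil$ updates. The number of useful updates is therefore always at most

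$$
U:=2K(1+\log_2M).
$$

**Updates on short proofs are often useful.** Suppose an update occurs on a proof with $\ell_D(s)\le B$. Fix a factorization into at most $B$ pieces from $D\cup\mathcal A$. Each of its at most $B-1$ internal boundaries splits at most one of the $R$ intervals $[j_i,j_{i+1}]$. Every other such interval lies within a piece of length at least two, and that piece belongs to $D$. Conditionally on the past, the update is useful with probability at least

$$
\frac{R-B+1}{R}\ge\frac{\gamma}{1+\gamma}\ge\frac\gamma2.
$$

If $Q$ updates occur on such proofs, at most $U\le Q\gamma/4$ of them can be useful. By stochastic domination and the Chernoff bound, this has probability at most

$$
\mathbb P\big(\mathrm{Bin}(Q,\gamma/2)\le Q\gamma/4\big)
\le e^{-Q\gamma/16}\le\delta/4.
$$

Outside the two exceptional events, fewer than $Q$ misses occur on proofs with $\ell_D\le B$, which gives the bound for every $t$. All estimates were conditional on the past, so they also apply when proofs are withheld. ∎

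### A.4 Running the learner without unfolding

We use the following known facts. For words given by straight-line programs, one can in polynomial time construct a program for a specified factor, test equality, and find the first occurrence of one word in another (Lifshits, 2007; Jeż, 2015). Binary search then computes the maximal agreement of two words around given positions. By Lemma A.1, all occurrences of a length-$h$ word starting in $h$ consecutive positions can be listed with at most $E+1$ searches.

**Lemma A.2 (Implementation).** *The learner and the trimming procedure have the running time stated in Theorem 3.1.*

*Proof.* For step 1, build a cover greedily. At the first uncovered position, list the occurrences of each word of $W$ that contain it. Among these and the single letter there, take the one extending furthest right. This produces a minimum cover, and $R$ iterations decide whether there is a miss.

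Trimming needs only the occurrences of each $h$-landmark in the first and last $2h-1$ letters of each word of $W$. Every output word is a factor of an input proof, so it has a polynomial-size program.

It remains to represent the weights. For each past update, store its proof $s'$ and interval $\sigma'$. Its candidates correspond to intervals $I\supseteq\sigma'$, which we view as integer points in the plane with their endpoints as coordinates. We claim that for any $(s,\sigma)$, the set

$$
\{I\supseteq\sigma':\ s'[I]\in\Phi(s,\sigma)\}
\tag{4}
$$

is a union of at most $2E(1+\log_2M)$ axis-parallel rectangles, computable in polynomial time.

Choose positions $j'\in\sigma'$ and $j\in\sigma$. Membership in (4) means that, for some shift $d$,

$$
s'[I]=s[I+d]\qquad\text{and}\qquad I+d\supseteq\sigma.
$$

In particular, $I$ contains both $j'$ and $j-d$.

Suppose first that $j-d\ge j'$. Put $m=j-d-j'+1$, and let $h$ be the power of two with $h\le m<2h$. The length-$h$ factor of $s'$ starting at $j'$ must occur in $s$ at position $j-m+1$. For fixed $h$, this position ranges over $h$ consecutive values. Lemma A.1 leaves at most $E$ possible shifts, which we can list. The case $j-d<j'$ is symmetric, with the two proofs exchanged.

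For each listed shift, compute the maximal interval $J\ni j'$ on which $s'$ agrees with the shifted $s$. Discard the shift if there is no such interval. The intervals witnessed by this shift are exactly those with

$$
\sigma'\cup(\sigma-d)\subseteq I\subseteq J.
$$

They form a rectangle, possibly empty, which proves the claim.

A candidate's weight is $M^{-2}2^c$, where $c$ counts the later updates whose sets contain its word. For each stored update, the sides of the rectangles in (4), taken over all later updates and the current query, define a grid with polynomially many cells. Both the weight and membership in the queried set are constant on each cell. We compute $y(\Phi(s,\sigma))$ by summing over cells. We perform step 4 by choosing a cell with the appropriate probability and then a uniform point in it.

Finally, $y(\Phi(s,[j_i,j]))$ is nonincreasing in $j$, so step 2 takes at most $R$ binary searches. ∎

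### A.5 Full proof of the main theorem

*Proof of Theorem 3.1.* There are at most $T$ updates, so $|W|\le2\lambda T$. Proposition 3.1 gives the size bound, and Lemma A.2 gives the running time.

Fix $D$ attaining $\eta:=u_K^*(B)$. Let $Z_t$ indicate a miss at round $t$, and let $p_t$ be its conditional probability given the past. Let $O_t=\mathbf 1[\ell_D(s_t)>B]$, and let $\tau\le n$ be the last round processed.

Let $\widehat p$ be the probability that a fresh proof has no cover of size at most $R$ from the final $W$. Since $W$ only grows, $\widehat p\le p_t$ for all $t\le\tau$. Proposition 3.1 gives $u(\widehat D,kR)\le\widehat p$.

Put $a=\gamma/4$. The processes

$$
\exp\Big((1-e^{-a})\sum_{i\le t}p_i-a\sum_{i\le t}Z_i\Big),
\qquad
\exp\Big(a\sum_{i\le t}O_i-(e^a-1)t\eta\Big)
$$

are nonnegative supermartingales starting at one. With probability at least $1-\delta/2$, both remain below $4/\delta$. Since $\ln(4/\delta)\le aQ/4$, this implies

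$$
(1-e^{-a})\,\tau\widehat p\le a\Big(\sum_{t\le\tau}Z_t+\frac Q4\Big),
\qquad
(e^a-1)\,\tau\eta\ge a\Big(\sum_{t\le\tau}O_t-\frac Q4\Big).
\tag{5}
$$

Theorem 4.1, applied conditionally on the sample, gives

$$
\sum_{t\le\tau}Z_t\le\sum_{t\le\tau}O_t+Q
$$

with probability at least $1-\delta/2$. Work on the intersection of these events.

If there are fewer than $T$ misses, then $\tau=n$. Since $1-e^{-a}\ge7a/8$ and $Q\le T/8$, the first inequality in (5) gives $\widehat p\le2T/n$.

If there are $T$ misses, then $\sum_{t\le\tau}O_t\ge T-Q$. The second inequality in (5) shows that $\eta>0$. Dividing the two inequalities and using $Q/T\le\gamma/8$ gives

$$
\frac{\widehat p}{\eta}
\le e^a\,\frac{T+Q/4}{T-5Q/4}
\le e^{\gamma/4}\,\frac{1+\gamma/32}{1-5\gamma/32}.
$$

The last expression is convex on $[0,1]$, being a product of positive increasing convex functions. It equals $1$ at $\gamma=0$ and is less than $2$ at $\gamma=1$. It is therefore at most $1+\gamma$, which proves (1). ∎

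*Proof of Corollary 3.1.* By a union bound, (1) holds in all runs with probability at least $1-\delta$. Every integer $1\le B\le B_0$ has a grid budget in $[B,(1+\gamma)B]$. Put $c=k(1+\gamma)^2$. Then, for every $D$ with $|D|\le K$,

$$
\mathbb P(\ell_{\widehat D}(S)>cB)
\le(1+\gamma)\,\mathbb P(\ell_D(S)>B)+\varepsilon.
$$

This also holds for $B=0$, because proofs are nonempty. Split the integral

$$
\mathbb E[\ell_{\widehat D}(S)\wedge B_0]
=\int_0^{B_0}\mathbb P(\ell_{\widehat D}(S)>x)\,\mathrm dx
$$

at the multiples of $c$. It is at most

$$
c(1+\gamma)\sum_{B=0}^{B_0-1}\mathbb P(\ell_D(S)>B)+\varepsilon B_0.
$$

The sum equals $\mathbb E[\ell_D(S)\wedge B_0]$. ∎

### A.6 Proof of the sample-size lower bound

*Proof of Proposition 5.1.* Choose $w_1,\dots,w_K$ independently and uniformly from $\{0,1\}^M$. Generate a proof by drawing an index and returning its word. Each index $i\ge2$ has probability $1/n$, and index $1$ has the remaining probability. The library $\{w_1,\dots,w_K\}$ shows that $u_K^*(1)=0$.

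Each index $i\ge2$ is absent from the sample with probability $(1-1/n)^n\ge1/4$. Conditionally on its absence, $w_i$ is uniform and independent of $\widehat D$. At most $(K'+2)^{B'+1}\le2^{M-1}$ words have length at most $B'$ relative to $\widehat D$. Hence $\ell_{\widehat D}(w_i)>B'$ with conditional probability at least $1/2$.

Summing over $i\ge2$ gives expected unsolved mass at least $(K-1)/(8n)$. Some fixed choice of $w_1,\dots,w_K$ attains at least this average. ∎
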